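# The Symmetries of Regularized Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized kernel method minimizes a convex risk plus a squared norm, and may leave an offset space unpenalized. We determine which changes of coordinates such a method can commute with while remaining consistent. The kernel, the offset space and the loss may vary with the sample size, and the regularization parameter may depend on the data. For an arbitrary group acting on a connected manifold, a method without offset exists exactly when the group acts by isometries of some continuous metric. A method with offsets of bounded dimension exists exactly when the group acts by similarities, and the constant offset then suffices. On homogeneous spaces of real algebraic groups, a method with unrestricted offsets exists exactly when the space is quasi-affine. In particular, affine symmetry in dimension at least two forces unpenalized polynomial fitting, and projective or Möbius symmetry is impossible.

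**Keywords:** statistical learning, reproducing kernel Hilbert spaces, offset space, representer theorem, equivariance

## 1. Introduction

A regularized kernel method predicts with $s=f+g$, where $(f,g)$ solves

$$\min_{(f,g)\in\mathcal H\times\mathcal B}\ \int V(y,f(x)+g(x))\,d\rho(x,y)+\lambda\|f\|_{\mathcal H}^2 .\tag{1}$$

Here $\mathcal H$ and the offset space $\mathcal B$ are reproducing kernel Hilbert spaces (RKHS). De Vito et al. (2004) characterized the solutions for general convex losses and offset spaces. They ended by proposing offsets as a way to build invariances into the method, without formalizing the proposal.

We study it in the following form. A group $G$ acts on the inputs by changes of coordinates, such as a change of units, frame or viewpoint. Can $\mathcal H$ and $\mathcal B$ be chosen so that transformed data give the transformed predictor, without losing consistency?

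The answer has three parts.

1. Without an offset, the attainable groups are exactly the groups of isometries.
2. With offsets of bounded dimension, they are exactly the groups of similarities. Each is attained by a Support Vector Machine (SVM) with the usual constant offset.
3. With unrestricted offsets, an algebraic homogeneous space is attainable exactly when it can be realized as an orbit of a finite-dimensional linear action.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 translates symmetry into a condition on $\mathcal H$ and $\mathcal B$. Sections 5 and 6 contain the two main theorems, and Section 7 applies them to the classical geometries. The appendix gives a standard consistency argument.

## 2. Putting the Results in Context

Much work on invariance in kernel methods asks that the predictor be constant on orbits. Examples are virtual examples (Girosi and Chan, 1995) and averaged kernels (Haasdonk and Burkhardt, 2007; Elesedy, 2021). That is an assumption on the target. We consider symmetry of the algorithm, as in Ng (2004), which assumes nothing about the target. Outside Problem (1), consistent affine-invariant rules are known (Biau et al., 2012).

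The closest earlier results are constructions for particular groups. Said et al. (2026) study universal invariant kernels on Riemannian symmetric spaces. The splines of Duchon (1977) commute with Euclidean similarities, and Fleuret and Sahbi (2003) proved scale invariance of the SVM with kernel $-\|x-x'\|$. Theorem 6 extends this last construction to every group of similarities of every continuous metric, and proves that bounded offsets can do nothing more. We know of no earlier classification of this kind. It also bears on whether the constant offset is needed (Poggio et al., 2002; Steinwart et al., 2011): for scale symmetry, it is.

Several tools are borrowed.

- Lemma 9 adapts the compactness argument of van Dantzig and van der Waerden (1928) for isometry groups. Lemma 10 resembles the convergence property of Gehring and Martin (1987).
- The integral over scales in Lemma 11 is an equivariant form of the construction of Assouad (1983).
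- The richness of radial kernels on Hilbert space is known (Christmann and Steinwart, 2010; Lyons, 2013).
- Section 6 uses observable and epimorphic subgroups (Białynicki-Birula et al., 1963; Bien and Borel, 1992) and the conjugation argument of Mautner (1957).

## 3. Notation and Assumptions

### 3.1 Input Space and Group

The input space $X$ is a connected, second countable Hausdorff manifold of positive dimension. A group $G$ acts on it by homeomorphisms. A *continuous metric* is a metric $\Delta$ that is continuous on $X\times X$. The group acts by *similarities* of $\Delta$ if
$$\Delta(\gamma x,\gamma x')=c(\gamma)\Delta(x,x')\qquad(\gamma\in G),$$
and by *isometries* if $c\equiv1$.

The letters $\mu,\nu$ denote finitely supported signed measures on $X$. For $\mu=\sum c_i\delta_{x_i}$, put $\gamma\mu=\sum c_i\delta_{\gamma x_i}$. We write $\mu\perp\mathcal B$ if $\mu(g)=0$ for all $g\in\mathcal B$. The space of constant functions is denoted by $\mathbb R$.

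### 3.2 Loss Functions and Hypothesis Spaces

Labels lie in $\{\pm1\}$. The loss is $V(y,w)=\varphi(yw)$, where $\varphi:\mathbb R\to[0,\infty)$ is convex, differentiable at $0$, and $\varphi'(0)<0$. These are exactly the convex classification-calibrated margin losses (Bartlett et al., 2006). They include the square loss, so the impossibility results also apply to least squares regression.

A *method* is a triple $(\varphi,\mathcal H,\mathcal B)$ in which both spaces have continuous kernels. Either space may be zero or infinite-dimensional. If $K$ is the kernel of $\mathcal H$, put $K\mu=\sum c_iK(\cdot,x_i)$ and $\langle\mu,\nu\rangle_K=\langle K\mu,K\nu\rangle_{\mathcal H}$.

For a finitely supported probability measure $\rho$, let $\mathrm{Sol}(\rho,\lambda)$ be the set of sums $f+g$ over the solutions of (1). Theorem 2 of De Vito et al. (2004) needs no growth condition in this case. It says that $s\in\mathrm{Sol}(\rho,\lambda)$ if and only if there are $\alpha(x,y)\in\partial V(y,s(x))$ such that

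$$\mu=-\frac1{2\lambda}\sum_{x,y}\rho(x,y)\alpha(x,y)\delta_x\quad\text{satisfies}\quad \mu\perp\mathcal B,\qquad s-K\mu\in\mathcal B.\tag{2}$$

### 3.3 Equivariance and Consistency

Let $\gamma\rho$ be the image of $\rho$ under $(x,y)\mapsto(\gamma x,y)$.

**Definition 1.** A method is *equivariant* if, for every $\gamma\in G$, finitely supported $\rho$ and $\lambda>0$, there is $\lambda'>0$ such that
$$\mathrm{Sol}(\gamma\rho,\lambda')=\{s\circ\gamma^{-1}:s\in\mathrm{Sol}(\rho,\lambda)\}.$$
It is *strictly equivariant* if one can always take $\lambda'=\lambda$.

Thus equivariance asks only that $G$ map regularization paths to regularization paths.

Let $R(s)$ be the misclassification risk of $\operatorname{sign}s$, with $\operatorname{sign}0=1$, and let $R^*$ be the Bayes risk.

**Definition 2.** A *scheme* is a sequence of methods $(\varphi_n,\mathcal H_n,\mathcal B_n)$, together with a rule that chooses $\lambda_n>0$ from a sample of size $n$. It is (strictly) equivariant if each of its methods is.

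The scheme is *consistent at* $\rho$ if, for each $\varepsilon>0$, with probability tending to one, the $n$th method has a solution on an i.i.d. sample of size $n$ and all its solutions satisfy $R(s)\le R^*+\varepsilon$. It is *consistent* if this holds for all compactly supported $\rho$, and *universally consistent* if it holds for all $\rho$.

## 4. Explicit Form of Equivariance

The representer theorem removes the loss from the problem.

**Lemma 3.** *If a method is equivariant, then $\mathcal B$ is $G$-invariant and there is a homomorphism $\chi:G\to(0,\infty)$ such that*
$$\|\gamma\mu\|_K=\chi(\gamma)\|\mu\|_K\qquad(\mu\perp\mathcal B).\tag{3}$$
*For a strictly equivariant method one can take $\chi\equiv1$. Conversely, if $\dim\mathcal B<\infty$, these conditions imply equivariance with $\lambda'=\chi(\gamma)^2\lambda$.*

**Proof.** Let $\mu\perp\mathcal B$ be supported in $\{x_1,\dots,x_N\}$, let $s\in K\mu+\mathcal B$, and fix $\lambda$. Take a small $t>0$ such that $\varphi$ is differentiable at all the points $\pm ts(x_i)$. The numbers $a_i^\pm=-\varphi'(\pm ts(x_i))$ are close to $-\varphi'(0)>0$. Hence there are $\eta_i\in(0,1)$ with
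$$\eta_ia_i^+-(1-\eta_i)a_i^-=2\lambda Nt\,\mu(\{x_i\}).$$
Put $\rho(x_i,1)=\eta_i/N$ and $\rho(x_i,-1)=(1-\eta_i)/N$. By (2), $ts\in\mathrm{Sol}(\rho,\lambda)$, so $ts\circ\gamma^{-1}\in\mathrm{Sol}(\gamma\rho,\lambda')$.

Differentiability forces the same coefficients $\alpha$ in both problems. With $\kappa=\lambda/\lambda'$, condition (2) therefore gives
$$\gamma\mu\perp\mathcal B,\qquad s\circ\gamma^{-1}-\kappa K(\gamma\mu)\in\mathcal B.\tag{4}$$
Taking $\mu=0$ shows that $\mathcal B$ is invariant. Taking $s=K\mu$ and applying $\gamma\nu$ gives
$$\langle\mu,\nu\rangle_K=\kappa\langle\gamma\mu,\gamma\nu\rangle_K\qquad\text{for all }\nu\perp\mathcal B.$$
Two linear maps that are positive multiples of each other at every vector are proportional. So $\kappa$ can be taken independent of $\mu$, and (3) holds with $\chi(\gamma)=\kappa^{-1/2}$. If the form vanishes on all $\mu\perp\mathcal B$, take $\chi\equiv1$. Otherwise $\chi$ is uniquely determined and hence multiplicative.

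For the converse, let $s-K\mu\in\mathcal B$ with $\mu\perp\mathcal B$, and put $\kappa=\chi(\gamma)^{-2}$. By polarization, the function in (4) is annihilated by every $\nu\perp\mathcal B$. Since $\dim\mathcal B<\infty$, it belongs to $\mathcal B$. Now apply (2), for both $\gamma$ and $\gamma^{-1}$. ∎

It is convenient to allow norms that are not Hilbertian.

**Definition 4.** A *gauge* consists of a continuous map $\Phi$ from $X$ to a normed space, a finite-dimensional invariant space $\mathcal B\subset C(X)$, and a homomorphism $\chi:G\to(0,\infty)$, such that
$$\Big\|\sum c_i\delta_{x_i}\Big\|:=\Big\|\sum c_i\Phi(x_i)\Big\|$$
satisfies (3). A sequence of gauges is *separating* if, for every finite $A\subset X$ and all sufficiently large $n$, no nonzero $\mu$ supported in $A$ has both $\mu\perp\mathcal B_n$ and $\|\mu\|_n=0$.

**Lemma 5.** *A consistent equivariant scheme with finite-dimensional offsets gives a separating sequence of gauges. A continuous metric for which $G$ acts by similarities gives a constant separating sequence, with $\mathcal B=\mathbb R$ and $\chi=c$.*

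**Proof.** For a scheme, take $\Phi_n(x)=K_n(\cdot,x)$. Apply consistency to the uniform distribution on $A$ with each deterministic labeling. For large $n$, it follows that $\mathcal H_n+\mathcal B_n$ realizes every labeling of $A$.

Suppose that a nonzero $\mu$ on $A$ annihilates this space. After a change of sign, $\mu$ has a negative coefficient. Choose $s<0$ where the coefficients are negative and $s\ge0$ elsewhere on $A$. Then $\mu(s)>0$, a contradiction.

For a metric, let $\Phi(x)$ be evaluation at $x$ on the space of Lipschitz functions vanishing at a base point. Then $\|\Phi(x)-\Phi(x')\|=\Delta(x,x')$, and (3) holds for measures of total mass zero. Separation holds because Lipschitz functions interpolate arbitrary values on finite sets. ∎

## 5. Offset Spaces of Bounded Dimension

### 5.1 Main Theorem

**Theorem 6.** *Let $G$ be any group acting on $X$ by homeomorphisms.*

*1. The following are equivalent.*

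- *(a) There is a consistent equivariant scheme with $\sup_n\dim\mathcal B_n<\infty$.*
- *(b) $G$ acts by similarities of a continuous metric.*
- *(c) There is a universally consistent equivariant scheme with the hinge loss, one fixed kernel and $\mathcal B=\mathbb R$. Its rule for $\lambda_n$ makes the map from samples to solution sets commute with $G$.*

*2. The following are equivalent.*

- *(a) There is a consistent equivariant scheme with all $\mathcal B_n=\{0\}$.*
- *(b) There is a consistent strictly equivariant scheme with $\sup_n\dim\mathcal B_n<\infty$.*
- *(c) $G$ acts by isometries of a continuous metric.*
- *(d) There is a universally consistent strictly equivariant scheme with the hinge loss, one fixed kernel, no offset and $\lambda_n=n^{-1/2}$.*

The theorem assumes no smoothness, transitivity or Lie structure. It shows that polynomial offsets of fixed degree, as used for splines, allow no group that the constant offset does not already allow. Conversely, if $G$ is not a group of isometries, the proof shows that the offsets in 1(a) must eventually contain the constants.

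### 5.2 Proof of the Main Theorem

The main step is the following proposition, proved in Section 5.3.

**Proposition 7.** *Suppose that $G$ has a separating sequence of gauges with $\dim\mathcal B_n\le m$. Then there is a continuous injection $\Theta$ of $X$ into a separable Hilbert space such that $G$ acts by similarities of*
$$\Delta(x,x')=\|\Theta(x)-\Theta(x')\|.$$
*One can make $G$ act by isometries if all $\chi_n$ are trivial, or if infinitely many $\mathcal B_n$ do not contain the constants.*

**Proof of Theorem 6.** Lemma 5 and Proposition 7 give 1(a)⇒1(b), 2(a)⇒2(c) and 2(b)⇒2(c). The implications from 1(c) and 2(d) back to the statements about schemes are immediate. It remains to construct the schemes. By the same two results, we may assume that the metric in 1(b) or 2(c) has the form given in Proposition 7.

We use the identities
$$\Delta=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t\Delta^2})\,\frac{dt}{t^{3/2}},\qquad e^{-\Delta}=\frac1{2\sqrt\pi}\int_0^\infty e^{-t\Delta^2}e^{-1/(4t)}\,\frac{dt}{t^{3/2}}.\tag{5}$$
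The second shows that $k=e^{-\Delta}$ is a positive definite kernel. Its RKHS $\mathcal H_k$ consists of bounded functions.

This space is dense in $L^1(\rho_X)$ for every marginal $\rho_X$. Indeed, let a bounded function $u$ annihilate it, and let $\sigma$ be the image of $u\rho_X$ under $\Theta$. By (5), for some $t>0$,
$$0=\iint e^{-t\|v-w\|^2}d\sigma(v)\,d\sigma(w)=\sum_{j\ge0}\frac{(2t)^j}{j!}\Big\|\int v^{\otimes j}e^{-t\|v\|^2}d\sigma(v)\Big\|^2 .$$
All moments of $e^{-t\|v\|^2}\sigma$ vanish. Expanding the exponential shows that its Fourier transform vanishes, so $\sigma=0$. Since $\Theta$ is continuous and injective, $u\rho_X$ vanishes on compact sets, and $u=0$ almost everywhere.

In the isometric case $k$ is invariant, and Lemmas 3 and 17 give 2(d).

In the similarity case, fix $x_0\in X$, take $\mathcal B=\mathbb R$, and put
$$K(x,x')=\Delta(x,x_0)+\Delta(x',x_0)-\Delta(x,x').$$
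For $\mu'=\mu-\mu(1)\delta_{x_0}$, (5) gives
$$\iint K\,d\mu\,d\mu=-\iint\Delta\,d\mu'd\mu'\ge\|\mu'\|_k^2 .$$
Thus $K$ is positive definite. For $h\in\mathcal H_k$ we also get $|\mu(h-h(x_0))|\le\|h\|_{\mathcal H_k}\|\mu\|_K$, so $\mathcal H_k\subset\mathcal H+\mathbb R$. By Lemma 3 the method is equivariant, with $\lambda'=c(\gamma)\lambda$.

Choose $\lambda_n=n^{-1/2}\Delta(x_1,x_j)$, where $x_j$ is the first sample point different from $x_1$. If there is none, take $\lambda_n=n^{-1/2}$; the solutions are then constants and do not depend on $\lambda$. The resulting map commutes with $G$. Almost surely $\sqrt n\,\lambda_n$ is eventually a positive constant, so Lemma 17 gives 1(c). ∎

### 5.3 Proof of Proposition 7

We first show that a sequence of symmetries that does not escape to infinity must converge, contract everything, or expand everything. We then average over the group.

Fix a metric that induces the topology of $X$ and has compact closed balls. Diameters and boundedness in $X$ refer to this metric. Every compact subset of $X$ lies in a compact connected one.

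The homeomorphisms of $X$ form a separable metrizable group under locally uniform convergence of maps and their inverses. Let $\Gamma$ be the closure of the image of $G$.

Apply separation to a fixed set of $m+2$ points. After discarding finitely many $n$, we obtain $\nu_n\perp\mathcal B_n+\mathbb R$ with $\|\nu_n\|_n>0$. The formula
$$\chi_n(\gamma)=\|\gamma\nu_n\|_n/\|\nu_n\|_n$$
extends $\chi_n$ continuously to $\Gamma$. Multiplicativity, invariance of $\mathcal B_n$ and (3) pass to the limit. Since $\nu_n$ has total mass zero,

$$\gamma_k\to\text{a constant map}\quad\Longrightarrow\quad\chi_n(\gamma_k)\to0\ \text{ for every }n.\tag{6}$$

**Lemma 8.** *Let $\gamma_k\in\Gamma$, and let $C_k$ be connected subsets of a fixed compact set. Suppose that the sets $\gamma_kC_k$ meet a fixed compact set and have diameter at least $\delta>0$. Then there is a subsequence along which, for all sufficiently large $n$,*
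$$\liminf_k\ \chi_n(\gamma_k)\operatorname{diam}\Phi_n(C_k)>0 .$$

**Proof.** Choose a bounded sequence $y_k^0\in\gamma_kC_k$. By connectedness, there are points $y_k^i\in\gamma_kC_k$ at distance $i\delta/(3m+3)$ from $y_k^0$, for $1\le i\le m+1$. Along a subsequence, the $y_k^i$ converge to $m+2$ distinct points. Let $n$ be large enough for separation on these limit points.

Choose $\mu_k\perp\mathcal B_n+\mathbb R$ of total variation one, supported on the $y_k^i$. Every limit of the coefficient vectors defines a nonzero measure on the limit points that annihilates $\mathcal B_n$. Hence $\liminf_k\|\mu_k\|_n>0$. On the other hand, $\gamma_k^{-1}\mu_k$ is supported in $C_k$ and has mass zero, so
$$\|\mu_k\|_n=\chi_n(\gamma_k)\|\gamma_k^{-1}\mu_k\|_n\le\chi_n(\gamma_k)\operatorname{diam}\Phi_n(C_k).\qquad∎$$

Call a sequence $(\gamma_k)$ *anchored* if $(\gamma_kx_k)$ is bounded for some bounded sequence $(x_k)$.

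Call $F\subset\Gamma$ *tame* if, for every compact $L$ and $\delta>0$, there is $\varepsilon>0$ with the following property: whenever $\gamma\in F$, $C\subset L$ is connected, $\operatorname{diam}C<\varepsilon$ and $\gamma C$ meets $L$, one has $\operatorname{diam}\gamma C<\delta$.

By Lemma 8, $F$ is tame if $\chi_n$ is bounded on $F$ for each sufficiently large $n$. The next lemma does not use the gauges.

**Lemma 9.** *Let $(\gamma_k)$ be anchored, and suppose that the products of at most two of the $\gamma_k^{\pm1}$ form a tame set. Then a subsequence converges in $\Gamma$.*

**Proof.** We may assume that the anchors $x_k$ converge to $x$. Fix a compact connected set $C\ni x$, and let $L_r$ be its closed $r$-neighborhood. Let $\varepsilon$ be given by tameness for $L_2$ and $\delta=1$. Cover $C$ by finitely many connected open sets $W\subset L_1$, each meeting $C$ and of diameter less than $\varepsilon$.

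We claim that if $z_k\in W$ and $(\gamma_kz_k)$ is bounded, then the sets $\gamma_kW$ are uniformly bounded along a subsequence. Pass to a subsequence with $\gamma_kz_k\to w$, and take a sufficiently small connected neighborhood $U$ of $w$. For large $j$, the set $\gamma_j^{-1}U$ contains $z_j\in L_1$, so it has diameter less than one by tameness. Thus $\gamma_j^{-1}\gamma_kz_k\in L_2$ for large $j,k$. Tameness now gives $\operatorname{diam}\gamma_j^{-1}\gamma_kW<1$, and hence
$$\gamma_kW\subset\gamma_jL_3 .$$
Fixing $j$ proves the claim.

Start with a set $W$ containing $x$ and proceed through overlapping members of the cover. This gives a subsequence that is uniformly bounded on $C$. A diagonal argument gives one that is uniformly bounded on every compact set, and tameness makes it equicontinuous. The same reasoning applies to the inverses. The Arzelà–Ascoli theorem gives limits of both sequences, and these limits are mutually inverse. ∎

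**Lemma 10.** *Every anchored sequence in $\Gamma$ has a subsequence along which one of the following holds: $\gamma_k$ converges in $\Gamma$; $\gamma_k$ converges locally uniformly to a constant; or $\gamma_k^{-1}$ converges locally uniformly to a constant.*

**Proof.** Pass to a subsequence along which $x_k$ and $\gamma_kx_k$ converge, and $\chi_n(\gamma_k)$ converges in $[0,\infty]$ for every $n$.

Suppose that the limit is $0$ for infinitely many $n$. By Lemma 8, $\operatorname{diam}\gamma_kC\to0$ for every compact connected $C$ containing the $x_k$. This is the second alternative. If the limit is $\infty$ for infinitely many $n$, the same argument for the inverses gives the third.

Otherwise the limit lies in $(0,\infty)$ for all large $n$. The set of products in Lemma 9 is then tame, and the first alternative holds. ∎

For a continuous homomorphism $\chi:\Gamma\to(0,\infty)$, a compact $L\subset X$ and $t>1$, put
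$$E(L,t)=\{\gamma\in\Gamma:\ \gamma L\cap L\neq\emptyset,\ \ t^{-1}\le\chi(\gamma)\le t\}.$$
The following lemma is also independent of the gauges.

**Lemma 11.** *Suppose that all $E(L,t)$ are compact. Let $b>0$, and let $(\psi_i)$ be a countable family in $C_c(X)$ such that the functions $\psi_i\circ\gamma$ separate points. Suppose that for each $i$ and each compact $L$,*
$$|\psi_i(\gamma x)-\psi_i(\gamma x')|\le C_{i,L}\,\chi(\gamma)^b\qquad(x,x'\in L,\ \chi(\gamma)\le1).\tag{7}$$
*Then there is a continuous injection $\Theta$ into a separable Hilbert space for which each $\gamma\in\Gamma$ is a similarity of ratio $\chi(\gamma)^{b/2}$.*

**Proof.** If $L$ has nonempty interior, $E(L,2)$ is a compact neighborhood of the identity. Thus $\Gamma$ has a right Haar measure $d\gamma$. Define
$$D_i(x,x')=\int_\Gamma|\psi_i(\gamma x)-\psi_i(\gamma x')|^2\chi(\gamma)^{-b}\,d\gamma .$$
Let $L_i=\operatorname{supp}\psi_i$. For $x\in X$ and $j\in\mathbb Z$, consider the set
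$$\{\gamma:\gamma x\in L_i,\ 2^j\le\chi(\gamma)<2^{j+1}\}.$$
If it contains $\gamma_0$, it is contained in $E(L_i,2)\gamma_0$. Its measure is therefore bounded independently of $x$ and $j$.

It follows that, for $x,x'$ in a compact set, the layer $2^j\le\chi<2^{j+1}$ contributes $O(2^{-b|j|})$ to $D_i$. For $j<0$ this uses (7). On each layer the integrand is jointly continuous and vanishes outside a fixed compact subset of $\Gamma$. Hence $D_i$ is finite and continuous. Right invariance gives
$$D_i(\beta x,\beta x')=\chi(\beta)^bD_i(x,x').$$

Choose $w_i>0$ so that $D=\sum w_iD_i$ converges locally uniformly. Since the $\psi_i\circ\gamma$ separate points, $D>0$ off the diagonal. Finally, $D(x,x')=\|\Theta(x)-\Theta(x')\|^2$, where $\Theta(x)\in\bigoplus_iL^2(\Gamma)$ has components
$$\gamma\mapsto\sqrt{w_i}\,\big(\psi_i(\gamma x)-\psi_i(\gamma x_0)\big)\chi(\gamma)^{-b/2}.\qquad∎$$

**Proof of Proposition 7.** Suppose first that no sequence in $\Gamma$ converges locally uniformly to a constant. By (6), this is the case if all $\chi_n$ are trivial. Take $\chi\equiv1$. The sets $E(L,t)$ are compact by Lemma 10, and (7) is automatic. Lemma 11 gives an invariant metric.

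From now on, suppose that some sequence converges to a constant $y$. Let $\chi$ be any one of the $\chi_n$. By (6) and Lemma 10, the sets $E(L,t)$ are again compact. We must construct functions satisfying (7).

*Step 1: a contraction.* Take a compact neighborhood $U\ne X$ of $y$, and $\tau\in\Gamma$ with $\tau U\subset\operatorname{int}U$. The positive powers of $\tau$ are anchored.

No subsequence of these powers converges in $\Gamma$. Otherwise some positive powers would tend to the identity, although they all map the nonempty set $\partial U$ into the disjoint compact set $\tau U$. No subsequence of their inverses tends to a constant, since $\tau^{-j}U\supset U$.

By Lemma 10, a subsequence of the powers tends to a constant $o$. The sets $\tau^jU$ are nested, so $o\in\operatorname{int}U$, $\tau o=o$, and $\tau^j\to o$ locally uniformly. By (6), $\chi_n(\tau)<1$ for every $n$.

If $\delta_o\perp\mathcal B_n$, then (3) gives $\|\delta_o\|_n=0$, which separation excludes for large $n$. So for large $n$ there is $g\in\mathcal B_n$ with $g(o)=1$, and $1=\lim_j g\circ\tau^j\in\mathcal B_n$. This proves the last assertion of the proposition.

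*Step 2: factorization.* Every $\gamma\in\Gamma$ can be written as
$$\gamma=\beta\tau^j,\qquad j\in\mathbb Z,\quad\chi(\tau)<\chi(\beta)\le1 .$$
Since $\beta o=\gamma o$, the factor $\beta$ stays in a compact set whenever $\gamma o$ stays bounded. In particular, the orbit $\Gamma o$ is closed.

For compact $L$, let $F_L=\{\gamma:\gamma L\cap L\ne\emptyset,\ \chi(\gamma)\le1\}$. By (6), the third alternative of Lemma 10 cannot occur in $F_L$, so $F_Lo$ is bounded. Thus for $\gamma\in F_L$ we have $j\ge0$, and $\beta$ lies in a compact set depending only on $L$.

*Step 3: geometric decay.* Fix $n$ and a basis $(g_l)$ of $\mathcal B_n$, and put
$$|\mu|_n=\|\mu\|_n+\sum_l|\mu(g_l)|.$$
Choose a finite set $Z$ on which the functions of $\mathcal B_n+\mathbb R$ are determined by their values. If $\mu(1)=0$, there is $\nu$ supported in $Z$ with $\mu-\nu\perp\mathcal B_n+\mathbb R$ and total variation at most $C|\mu|_n$. Applying (3) to $\mu-\nu$ and estimating $\gamma\nu$ directly gives
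$$|\gamma\mu|_n\le C'\Big(\chi_n(\gamma)+\max_{z,z'\in Z}|\delta_{\gamma z}-\delta_{\gamma z'}|_n\Big)|\mu|_n .$$
The coefficient of $|\mu|_n$ is bounded on compact subsets of $\Gamma$, and it is at most $1/2$ for some power of $\tau$. Iterating and using Step 2, we obtain $b_n>0$, independent of $L$, such that
$$|\gamma\mu|_n\le C_{n,L}\,\chi(\gamma)^{b_n}|\mu|_n\qquad(\gamma\in F_L,\ \mu(1)=0).\tag{8}$$

*Step 4: the test functions.* By separation and compactness of $\partial U$, there is a finite set $J$ of indices such that
$$u(x)=\sum_{n\in J}|\delta_x-\delta_o|_n$$
has a positive minimum $u_0$ on $\partial U$. Put $\psi_0=(1-u/u_0)_+$ on $U$ and $\psi_0=0$ elsewhere. This function is continuous. Let $b=\min_{n\in J}b_n$.

To check (7), enlarge $L$ so that it is connected and contains $U$. If $\gamma L$ misses $U$, there is nothing to prove. Otherwise $\gamma\in F_L$, and by (8) the oscillation of $u$ on $\gamma L$ is $O(\chi(\gamma)^b)$. The set $\gamma L$ either lies in $U$ or meets $\partial U$, where $\psi_0=0$. In both cases (7) follows.

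Let $\psi_1,\psi_2,\dots$ be compactly supported bump functions in $X\setminus\Gamma o$, chosen so that each point of this open set has a bump of arbitrarily small support equal to one there. For $i\ge1$, the function $\psi_i\circ\gamma$ vanishes on $L$ when $\chi(\gamma)$ is small. Otherwise Lemma 10 would give a sequence $\gamma_k$ tending to a constant in $\operatorname{supp}\psi_i$, whereas $\lim\gamma_ko\in\Gamma o$. So (7) holds for these functions too.

Finally, let $x\ne x'$. If $x\notin\Gamma o$, some $\psi_i$ separates them. If $x=\beta o$, then $\psi_0\circ\tau^{-j}\beta^{-1}$ separates them for large $j$. Lemma 11 completes the proof. ∎

## 6. Arbitrary Offset Spaces

### 6.1 Motivations

Polynomials of degree at most $k$ form an affine-invariant space. Using them as offsets, with $k$ growing slowly, gives a consistent scheme that Theorem 6 does not cover. We now show that on algebraic homogeneous spaces this construction attains every attainable symmetry.

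### 6.2 Main Theorem

Let $\mathbf G$ be a connected complex linear algebraic group and $\mathbf S$ a closed subgroup of smaller dimension, both defined over $\mathbb R$. Let $G$ be the identity component of the Lie group $\mathbf G(\mathbb R)$. Put $S=G\cap\mathbf S$ and $X=G/S$, with base point $o$. A variety is *quasi-affine* if it is open in an affine variety.

**Theorem 12.** *The following are equivalent.*

- *(a) There is a consistent equivariant scheme, with no restriction on its offset spaces.*
- *(b) $\mathbf G/\mathbf S$ is quasi-affine.*
- *(c) There is a continuous equivariant injection of $X$ into a finite-dimensional real representation of $G$.*

*When these hold, the scheme can be taken strictly equivariant, with $\mathcal H_n=\{0\}$ and polynomial offsets.*

*When they fail, some connected subgroup of $G$ has an orbit $M$ of positive dimension with the following property. For every equivariant method with finite-dimensional offset, all functions in $\mathcal H+\mathcal B$ are constant on $M$.*

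### 6.3 Proof

We first exclude infinite-dimensional offsets. This step needs no algebraic structure.

**Lemma 13.** *If every orbit of a group is dense in $X$, then every consistent equivariant scheme has $\dim\mathcal B_n<\infty$ for all large $n$.*

**Proof.** Let $\mathcal B\subset C(X)$ be invariant, and let $r(x)$ be the smallest dimension of $\mathcal B|_U$ over open neighborhoods $U$ of $x$. The sets $\{r\le k\}$ are open and invariant, so $r$ is constant.

Suppose that $r$ is finite and $\dim\mathcal B|_U=r$. Then restriction from $U$ to any nonempty open subset is injective. The interior of the zero set of any $g\in\mathcal B$ is therefore closed. Since $X$ is connected, $\dim\mathcal B=r$.

Thus an infinite-dimensional $\mathcal B$ has infinite dimension on every nonempty open set. Choosing points one at a time shows that the tuples with linearly independent evaluations on $\mathcal B$ are dense in $X^k$, for every $k$. They also form an open set.

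Suppose that infinitely many $\mathcal B_n$ are infinite-dimensional. The Kuratowski–Mycielski theorem (Kechris, 1995, Theorem 19.1) says that, given countably many comeager relations on a nonempty perfect Polish space, there is a Cantor set whose tuples of distinct points satisfy all of them. We obtain one Cantor set on which evaluations are independent for all these $\mathcal B_n$. Put a nonatomic probability measure on it and label every point $+1$, so that $R^*=0$.

Fix one of these $n$ and a sample. Let $\mathcal B'\subset\mathcal B_n$ be the closed subspace vanishing on the sample. It is separable, because its kernel is continuous. Evaluation at every other point of the Cantor set is nonzero on $\mathcal B'$. Applying Fubini's theorem to a nondegenerate Gaussian vector in $\mathcal B'$ gives $g\in\mathcal B'$ that is nonzero almost everywhere.

If $s$ is a solution, so is $s+tg$ for every $t$. The risks of these solutions have limits as $t\to\pm\infty$, and the two limits add up to one. This contradicts consistency. ∎

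In particular, for transitive actions Theorem 6 covers every fixed method, with no assumption on the dimension of its offset.

We use two facts about complex algebraic groups.

**(F1)** For a closed subgroup $\mathbf T\subset\mathbf G$, the following are equivalent: $\mathbf G/\mathbf T$ is quasi-affine; $\mathbf T$ is the stabilizer of a vector in a finite-dimensional rational $\mathbf G$-module; every finite-dimensional rational $\mathbf T$-module embeds in a finite-dimensional rational $\mathbf G$-module (Białynicki-Birula et al., 1963).

**(F2)** The derived algebra of a complex linear Lie algebra is the Lie algebra of a connected algebraic group (Borel, 1991, Corollary 7.9). In particular, this applies to every *perfect* linear Lie algebra, meaning one equal to its derived algebra.

**Lemma 14.** *Suppose that $\mathbf G/\mathbf S$ is not quasi-affine. Then there is a connected Lie subgroup $A\subset G$ with perfect Lie algebra and $\dim Ao>0$, such that in every continuous finite-dimensional representation of $A$, each vector fixed by $A\cap S$ is fixed by $A$.*

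**Proof.** Let $\mathbf T$ be the intersection of the stabilizers of all $\mathbf S$-fixed vectors in finite-dimensional rational $\mathbf G$-modules. It is stable under complex conjugation, hence defined over $\mathbb R$. By the descending chain condition, it is the stabilizer of one vector in a finite direct sum. By (F1), $\mathbf T\ne\mathbf S$.

Again by (F1), every $\mathbf S$-fixed vector in a finite-dimensional rational $\mathbf T$-module is $\mathbf T$-fixed. The coordinate ring of $\mathbf T$ is a union of such modules. Hence $Y=\mathbf T/\mathbf S$ has only constant regular functions. In particular, $Y$ is connected and has positive dimension, and the identity component $\mathbf T^\circ$ acts transitively on it.

Suppose that a connected linear algebraic group $\mathbf A$ acts transitively on $Y$, with stabilizer $\mathbf A_o$. Then $Y$ maps onto the affine group $\mathbf A/[\mathbf A,\mathbf A]\mathbf A_o$, which must be trivial. So $[\mathbf A,\mathbf A]$ is also transitive.

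Now take $\mathbf A$ to be the term at which the derived series of $\mathbf T^\circ$ stabilizes, and let $A$ be the identity component of $\mathbf A(\mathbb R)$. Its Lie algebra is perfect, and $\dim Ao=\dim_{\mathbb C}Y>0$.

Let $\pi$ be a continuous representation of $A$ on a finite-dimensional space $W$, and let $v$ be fixed by $A\cap S$. By (F2), the complexified graph of $d\pi$ is the Lie algebra of a connected algebraic group $\mathbf A'\subset\mathbf A\times GL(W_{\mathbb C})$. This group projects onto $\mathbf A$, so $Y=\mathbf A'/\mathbf A'_o$. The Lie algebra of $\mathbf A'_o$ annihilates $v$, so the orbit $\mathbf A'_ov$ is finite.

For a linear form $\ell$ on $W_{\mathbb C}$, consider the polynomial
$$\prod_{w\in\mathbf A'_ov}\big(z-\ell(aw)\big),\qquad a\in\mathbf A'.$$
Its coefficients are regular functions on $Y$, hence constant. So $\ell(av)$ takes finitely many values on the connected group $\mathbf A'$ and is itself constant. Therefore $d\pi$ annihilates $v$, and $A$ fixes $v$. ∎

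**Proof of Theorem 12.** By (F1), (b) implies (c): use the orbit map of a vector with stabilizer $\mathbf S$, and regard its module as a real vector space.

Assume (c). Let $\mathcal B_n$ consist of the pullbacks to $X$ of polynomials of degree at most $k_n$, where $k_n\uparrow\infty$ and $\dim\mathcal B_n\le\sqrt n$. Take $\mathcal H_n=\{0\}$ and the hinge loss. The scheme is strictly equivariant by Lemma 3. It is consistent by the Stone–Weierstrass theorem and Lemma 17. Thus (c) implies (a).

Now suppose that (b) fails. Let $A$ be given by Lemma 14, and put $M=Ao$. It suffices to prove the last assertion of the theorem. Indeed, by Lemma 13 a consistent equivariant scheme would then fail on two points of $M$ with opposite labels.

Consider an equivariant method with $\dim\mathcal B<\infty$. Evaluation at $o$ is an $S$-fixed vector of the continuous representation $\mathcal B^*$. It is therefore $A$-fixed, so all functions in $\mathcal B$ are constant on $M$.

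The group $A$ equals its commutator subgroup, so $\chi=1$ on $A$. By (3),
$$\Delta(x,x')=\|\delta_x-\delta_{x'}\|_K$$
is an $A$-invariant continuous pseudometric on $M$. We must show that it vanishes.

Suppose that it does not. Then $P=\{a\in A:\Delta(ao,o)=0\}$ is a proper closed subgroup containing $A\cap S$. The pseudometric induces an invariant continuous metric on the connected manifold $M'=A/P$. Apply Lemmas 5 and 10 and (6) on $M'$. Since $P$ fixes a point and acts by isometries, its orbits in $M'$ are relatively compact.

Let $\bar A$ be the quotient of $A$ that acts faithfully on $M'$, with Lie algebra $\bar{\mathfrak a}$. We claim that $\operatorname{Ad}P$ is bounded on $\bar{\mathfrak a}$. Otherwise there are $p_j\in P$ and $\xi_j\to0$ such that $\operatorname{Ad}(p_j)\xi_j\to\xi\ne0$. For $x\in M'$ and $t\in\mathbb R$, invariance gives
$$\Delta(\exp(t\xi)x,x)=\lim_j\Delta\big(\exp(t\xi_j)p_j^{-1}x,\ p_j^{-1}x\big)=0,$$
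because the points $p_j^{-1}x$ stay in a compact set. This contradicts faithfulness.

Hence $P$ preserves an inner product on $\bar{\mathfrak a}$. By Lemma 14, applied to quadratic forms, so does $A$. A perfect Lie algebra with an invariant inner product is compact semisimple, so $\bar A$ is compact by Weyl's theorem.

By the Peter–Weyl theorem, some finite-dimensional invariant subspace of $C(M')$ contains a nonconstant function. On that subspace, evaluation at the base point is fixed by $P$ but not by $A$. This contradicts Lemma 14. ∎

### 6.4 A Limitation

Theorem 6 gives universal consistency, whereas Theorem 12 gives consistency only for compactly supported distributions. The next result shows that the scheme built in Theorem 12 cannot do better unless $G$ acts by isometries. It holds for any group.

**Proposition 15.** *Consider a strictly equivariant scheme with a fixed loss and deterministic $\lambda_n$. Suppose that $\mathbb R\subset\mathcal B_n$ and $\dim\mathcal B_n=o(n/\log n)$. If the scheme is universally consistent, then $G$ acts by isometries of a continuous metric.*

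**Proof.** Invariance of $\mathcal B_n$ and (3), with $\chi=1$, extend to the closure $\Gamma$. If $\Gamma$ is tame, Lemmas 9 and 11 give the metric. Otherwise, choosing points as in Lemma 8, we find $\gamma_k\in\Gamma$ and sequences $x_k,x_k'$ with a common limit such that
$$\gamma_kx_k\to a,\qquad\gamma_kx_k'\to a'\ne a .$$

Fix $n$. Choose a set $Z$ of $\dim\mathcal B_n$ points with a Lagrange basis $(l_z)$ of $\mathcal B_n$, and put $\nu_x=\delta_x-\sum_zl_z(x)\delta_z$. Then $\nu_x\perp\mathcal B_n$. For $s=f+g$ and $\gamma\in\Gamma$,
$$|s(\gamma x)-s(\gamma x')|\le\|\nu_x-\nu_{x'}\|_{K_n}\|f\|+\sum_z|l_z(x)-l_z(x')|\,|s(\gamma z)|.\tag{9}$$

Suppose that the sample contains every point of $Z\cup\gamma_kZ$ with both labels. Comparison with the zero function shows that every solution satisfies $\|f\|^2\le\varphi(0)/\lambda_n$, and $|s|\le n\varphi(0)/|\varphi'(0)|$ on that set. These bounds do not depend on $k$.

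Apply (9) with $\gamma_k$ to the pair $(x_k,x_k')$, and with the identity to the pairs $(a,\gamma_kx_k)$ and $(a',\gamma_kx_k')$. For a sufficiently large $k=k(n)$, we obtain
$$|s(a)-s(a')|\le1/n .\tag{10}$$
Let $\pi_n$ be the uniform distribution on $(Z\cup\gamma_{k(n)}Z)\times\{\pm1\}$.

Choose $t>0$ with $\theta=\frac23\varphi(t)+\frac13\varphi(-t)<\varphi(0)$. Then choose $0<\varepsilon<1/4$ with
$$(1-\varepsilon)\theta+\varepsilon\max\{\varphi(t),\varphi(-t)\}<(1-\varepsilon)\varphi(0).$$
Define
$$\rho=(1-\varepsilon)\Big(\tfrac23\delta_{(a,1)}+\tfrac13\delta_{(a',-1)}\Big)+\varepsilon\sum_{j\ge1}2^{-j}\pi_{n_j}.$$
By the dimension assumption, we can choose increasing $n_j$ so that a sample of size $n_j$ contains every atom of $\pi_{n_j}$ with probability at least $1-1/j$.

If a solution satisfies (10) and predicts $+1$ at $a$ and $-1$ at $a'$, both values are within $1/n_j$ of zero. Its empirical loss is then at least $(1-\varepsilon)\varphi(0)-o_P(1)$, which exceeds that of the unpenalized constant $t$. So, with probability tending to one along $(n_j)$, every solution has risk at least $(1-\varepsilon)/3>1/4$. But $R^*\le\varepsilon<1/4$, a contradiction. ∎

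## 7. The Classical Geometries

The two theorems give the following classification.

| Geometry | Offset needed for consistency and equivariance |
|---|---|
| Euclidean, spherical or hyperbolic motions | None |
| Similarities of $\mathbb R^d$; the Heisenberg group with its translations and dilations | The constants |
| Affine, special affine, Poincaré or Galilean group on $\mathbb R^d$, $d\ge2$ | Spaces of unbounded dimension |
| Projective group on $\mathbb{RP}^d$; Möbius group on $S^d$ | No offset suffices |

In the second row the group acts by similarities, and a contraction cannot be an isometry of a continuous metric.

The groups in the third row act linearly on the vectors $(x,1)$, so polynomial offsets work. They do not act by similarities. A Lorentz boost, or $\operatorname{diag}(2,\frac12,1,\dots,1)$, contracts one line and expands another, so its ratio would be both below and above one. A Galilean boost $(t,x)\mapsto(t,x+tv)$ fixes distinct points, so its ratio would be one. Yet its $j$th power fixes the origin and sends $(1/j,0)$ to $(1/j,v)$.

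In the last row, $\mathbf G/\mathbf S$ is a projective variety of positive dimension and is not quasi-affine.

In the affine case we can also identify the methods. Let $\mathcal P_k$ be the polynomials of degree at most $k$.

**Corollary 16.** *Let $d\ge2$. If a method on $\mathbb R^d$ with $0<\dim\mathcal B<\infty$ is equivariant under $SL_d(\mathbb R)\ltimes\mathbb R^d$, then $\mathcal H\subset\mathcal B=\mathcal P_k$ for some $k$. The method is therefore unpenalized polynomial fitting.*

**Proof.** Translations act continuously on $\mathcal B$, so its elements are smooth and the partial derivatives act as commuting matrices. Their joint eigenvalues form a finite $SL_d(\mathbb R)$-invariant subset of $\mathbb C^d$, which must be $\{0\}$. Hence $\mathcal B$ consists of polynomials.

Let $k$ be their largest degree. Homogeneous polynomials of degree $k$ form an irreducible representation of $SL_d(\mathbb R)$, so all of them occur as leading terms. Differentiation gives all leading terms of lower degree. Thus $\mathcal B=\mathcal P_k$.

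The group equals its commutator subgroup, so $\chi=1$. Let $\mu\perp\mathcal P_k$ be supported on a line, and choose group elements $\gamma_j$ that contract this line to a point. Then $\|\mu\|_K=\|\gamma_j\mu\|_K\to0$. Every $f\in\mathcal H$ is therefore a polynomial of degree at most $k$ on every line, and so belongs to $\mathcal P_k$. ∎

## 8. Conclusion

Offsets do provide symmetries that a penalized kernel alone cannot. The constant offset extends isometries to similarities, and no offsets of bounded dimension go further. On algebraic homogeneous spaces, growing offsets reach exactly the quasi-affine geometries. Any other symmetry of such a space requires leaving this setting, for example by letting the kernel depend on the data.

We have assumed continuous kernels throughout. The classification with unrestricted offsets remains open for actions that are not transitive or not algebraic.

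## Appendix A. Consistency for the Hinge Loss

**Lemma 17.** *Use the hinge loss, and suppose that one of the following holds.*

- *(i) $\mathcal H$ is fixed, $\mathcal B_n$ is always $\{0\}$ or always $\mathbb R$, and $n^{-2/3}\le\lambda_n\le n^{-1/3}$ with probability tending to one.*
- *(ii) $\mathcal H=\{0\}$, and the $\mathcal B_n$ increase with $\dim\mathcal B_n\le\sqrt n$.*

*If the functions in $\bigcup_n(\mathcal H+\mathcal B_n)$ that are bounded on the support of $\rho_X$ are dense in $L^1(\rho_X)$, then the scheme is consistent at $\rho$.*

**Proof.** The empirical problem reduces to a finite-dimensional convex quadratic program that is bounded below, so it has a solution.

Let $I$ and $I_n$ be the expected and empirical hinge risks, $I^*$ the infimum of $I$, and $\bar s$ the truncation of $s$ to $[-1,1]$. Then $R(s)-R^*\le I[\bar s]-I^*$ (Bartlett et al., 2006). By density, choose a fixed comparison function $h$, bounded on the support, with $I[h]\le I^*+\varepsilon$. Uniformly over the solutions,
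$$I_n[\bar s]\le I_n[s]\le I_n[h]+o_P(1)\le I^*+\varepsilon+o_P(1).$$

In case (ii), the truncated functions have pseudo-dimension at most $\sqrt n$. The uniform law of large numbers gives $I[\bar s]-I_n[\bar s]=o_P(1)$ uniformly (Györfi et al., 2002, Chapter 9).

In case (i), choose a compact $L$ with $\rho_X(L)\ge1-\varepsilon$. Its complement contributes at most $2\varepsilon$ to $I[\bar s]$. With probability tending to one, every solution has $\|f\|\le n^{1/3}$. The kernel is bounded on $L$, so after truncation only constant offsets of size $O(n^{1/3})$ need be considered there. The Rademacher complexity of the losses restricted to $L$ is then $O(n^{-1/6})$ (Bartlett and Mendelson, 2002). Hence $I[\bar s]\le I_n[\bar s]+2\varepsilon+o_P(1)$ uniformly.

Since $\varepsilon$ is arbitrary, the lemma follows. ∎
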